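# Optimal Parallel Chaotic Iteration Methods for Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider symmetric positive definite systems $Ax=b$ assembled from substructure matrices, each held by one processor and subject to a known bound. The processors exchange data with a host according to an arbitrary prescribed schedule, with arbitrary prescribed numbers of local iterations between exchanges. We determine exactly the smallest error that can be guaranteed, uniformly in the size of the blocks, at any point of any such schedule. It is given by a semidefinite program whose feasible points yield iterations with short recurrences. The lower bound holds for all methods of Krylov type and, when there is one local iteration per exchange, for all deterministic methods. For substructures that share all the unknowns, we obtain closed forms for the largest benefit of local iterations in synchronized schedules and for the effect of the number of processors in cyclic schedules with equal bounds.

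## 1. INTRODUCTION

Two ways of solving a linear system

$$Ax=b \tag{1.1}$$

on $k$ processors and a host were proposed by Bru, Elsner, and Neumann (1988). In their Model A the processors perform different numbers of local iterations and report together. In their Model B each reports when it is ready, as in the chaotic relaxation of Chazan and Miranker (1969). They proved convergence for weak regular splittings of monotone matrices and left the positive definite case aside. They also made two observations about speed: more local iterations should generally help, and the sequential method of Ostrowski (1961) appeared to converge in fewer steps than its parallel version.

Behind these observations lies a more basic question. *Given the pattern in which the processors work, how fast can any method be, and which method is the fastest?* For one processor the answer is the Chebyshev method (Golub and Varga, 1961; Nemirovsky, 1992). We answer the question for every pattern when

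$$A=M+\sum_{l=1}^k R_l^T(I-B_l)R_l,\qquad B_l=B_l^T,\quad \|B_l\|\le 1. \tag{1.2}$$

Here $M$ is symmetric positive definite. The matrices $M$ and $R_l$ are known and may be used freely, whereas only processor $l$ can multiply by $B_l$. Every symmetric substructure matrix between $0$ and $2R_l^TR_l$ has the form of the $l$th summand. Typically $M$ is diagonal and $R_l$ is a scaled restriction to a subdomain. As in Chebyshev theory, the worst case is taken over blocks of arbitrarily large size.

Our main results, in Section 2, are these:

*Upper bound:* Every solution of an explicit system of matrix inequalities attached to the schedule defines an iteration, with a fixed number of vectors per processor, and an error bound for it.

*Lower bound:* The infimum of these bounds cannot be improved by any method of Krylov type. With one local iteration per exchange, it cannot be improved by any deterministic method.

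In Section 3 we evaluate the optimal rate when all substructures share all unknowns. On the schedule of Model A, local iterations can improve on the Chebyshev rate if and only if one processor carries more than half of the total bound, and we find the largest possible improvement. We then find the exact rate when $k$ substructures with equal bounds are treated cyclically by $j$ processors.

Earlier work on acceleration with delays concerns particular methods or orders of magnitude. Chow, Frommer, and Szyld (2021) found that the parameters for which they could prove convergence of the asynchronous second order Richardson method exclude the optimal synchronous ones. Carson and Ma (2026) give rates for asynchronous Jacobi and randomized Gauss–Seidel methods. For one fixed delay, Arjevani, Shamir, and Srebro (2020) proved a lower bound which Gürbüzbalaban et al. (2026) match up to logarithms without idling. Methods that use different summands at different frequencies are due to Lan and Ouyang (2016), Kovalev and Borodich (2024), and Zhang and Jaillet (2025). Arjevani and Shamir (2015) showed that local computation cannot in general reduce the order of the number of communication rounds. The effect of the number of processors on the block Jacobi method was studied by Elsner, Neumann, and Vemmer (1991). We know of no published exact result for general schedules.

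We borrow several ideas. Semidefinite programs were used to analyze and design first order methods by Drori and Teboulle (2014) and by Scherer and Ebenbauer (2021). Exactly matching bounds for a single gradient oracle are due to Taylor and Drori (2023) and Drori and Taylor (2022). Our algorithm is in the spirit of indefinite quadratic estimation (Hassibi, Sayed, and Kailath, 1999). The duality is analogous to the quantum adversary bound (Belovs and Yolcu, 2023), and Lemma 2.2 to an interpolation theorem of Lance (1969).

## 2. THE OPTIMAL CHAOTIC ITERATION

Fix $M\in R^{n\times n}$ and $R_l\in R^{n_l\times n}$, and put $D=M+\sum_lR_l^TR_l$. To allow blocks of any size, we let $x$ and $b$ be $n\times d$ matrices, on which $M$ and $R_l$ act from the left. Each $B_l$ is any symmetric operator of norm at most one on the $n_l\times d$ matrices. This is (1.2) with $M\otimes I_d$ and $R_l\otimes I_d$. Inner products are Frobenius products, and $\|x\|_M^2=\langle x,Mx\rangle$. Quadratic forms are extended from vectors to matrices by summing over columns. We write $\xi=A^{-1}b$.

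**DEFINITION 2.1.** A *schedule* is a collection of *jobs*. Each job belongs to a processor $l$, starts at an *event* $t'\in\{0,1,\dots\}$, is delivered at an event $t''>t'$, and consists of a prescribed number $\mu\ge1$ of *local iterations*, each containing one product with $B_l$. *Stage* $t$ is the interval following event $t$, and the job occupies the stages $t'\le t<t''$. Jobs of the same processor occupy disjoint stages, and a processor without a job is *waiting*. At each event, deliveries precede starts.

Let $\mathcal H_t\subset R^d$ be spanned by the rows of $b$ and of all products delivered by event $t$. A method is of *Krylov type* if it satisfies two conditions. In a job started at event $t$, each matrix multiplied by $B_l$ has its rows in the span of $\mathcal H_t$ and the rows of the earlier products of that job. The output $x^{(t)}$ has its rows in $\mathcal H_t$. The coefficients of these combinations are unrestricted and may depend on the data, as in the conjugate gradient method.

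We denote by $\varepsilon_N$ the infimum of the numbers $\varepsilon$ for which some such method achieves

$$\|x^{(N)}-\xi\|_M\le\varepsilon\|\xi\|_M\qquad\text{for all } d,\ B_1,\dots,B_k,\ b .$$

For a pair $v=(u,z)$ let $q(v)=\|u\|^2-\|z\|^2$. This form is nonnegative on the graph $z=B_lu$. For real $\theta,\alpha,\beta$ put

$$\varphi(v)=\theta q(v)+(\alpha^2+\beta^2)\|u\|^2-2\alpha\beta\langle u,z\rangle,\qquad \lambda=\theta+\alpha^2,\quad\lambda'=\theta+\beta^2. \tag{2.1}$$

Then

$$\varphi(v)=\lambda q(v)+\|\beta u-\alpha z\|^2=\lambda'q(v)+\|\alpha u-\beta z\|^2. \tag{2.2}$$

We say that these parameters take the *weight* $\lambda$ to the weight $\lambda'$. Finally, let

$$\mathcal N=\Big\{(x,z_1,\dots,z_k):\ Dx=\sum_lR_l^Tz_l\Big\}.$$

**DEFINITION 2.2.** A *plan* through event $N$ consists of the following:

(a) weights $\lambda_{l,0},\lambda_{l,1},\dots\ge0$ for each processor, and for its $i$th local iteration parameters $\theta\ge0$, $\alpha$, $\beta$ taking $\lambda_{l,i-1}$ to $\lambda_{l,i}$;

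(b) for each job $J$ a quadratic form $\Phi_J(u,z)$ which majorizes the forms $\varphi$ of all its local iterations;

(c) numbers $\omega_0,\dots,\omega_N\ge0$.

Put $\Phi_{l,t}=\Phi_J$ if processor $l$ works on $J$ in stage $t$, and $\Phi_{l,t}=\lambda_{l,i}q$ if it is waiting after $i$ local iterations. We require

$$\sum_l\lambda_{l,0}R_l^TR_l\preceq M, \tag{2.3}$$

$$\sum_l\Phi_{l,t}(R_lx,z_l)\le(1-\omega_t)\|x\|_M^2\quad\text{on }\mathcal N,\qquad 0\le t\le N. \tag{2.4}$$

These conditions involve neither $d$, nor $b$, nor the $B_l$. We can now describe the iteration.

**ALGORITHM.** Processor $l$ keeps a pair $\bar v=(\bar u,\bar z)$ with $\bar z=B_l\bar u$, and a quadratic function $C_l(v)$. Initially $\bar v=0$ and $C_l=\lambda_{l,0}q$. The host keeps quadratic functions $P_l$, initially equal to $C_l$, and sets

$$\Psi(x,z)=-\|x\|_M^2+\sum_lP_l(R_lx,z_l)\qquad\text{on}\quad \mathcal A=\Big\{(x,z):Dx-\sum_lR_l^Tz_l=b\Big\}.$$

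At event $t$:

(i) Each delivering processor overwrites $P_l$ with $C_l$.

(ii) The host finds a maximizer $(x^{(t)},z^{(t)})$ of $\Psi$ on $\mathcal A$.

(iii) For each job $J$ which starts, on a processor $l$ of current weight $\lambda$, both the host and that processor set

$$P_l(v)=C_l(v)+(\Phi_J-\lambda q)\big(v-(R_lx^{(t)},z_l^{(t)})\big).$$

In a local iteration with parameters $\theta,\alpha,\beta$, the processor finds a maximizer $(\hat u,\hat z)$ of $C_l-P_l$. It forms $y=\beta\hat u+\alpha(\bar z-\hat z)$, computes $B_ly$, and replaces $C_l$ and $\bar v$ by

$$C_l'(v)=C_l(v)+\|\beta(u-\hat u)-\alpha(z-\hat z)\|^2-\|\alpha(u-\bar u)-\beta z+B_ly\|^2, \tag{2.5}$$

$$\bar v'=\big(\theta\bar v+\beta(y,B_ly)\big)/\lambda'. \tag{2.6}$$

If $\lambda'=0$, then $\bar v$ is left unchanged. Maximizers are always taken of least norm.

By (2.2) the quadratic part of $C_l$ is always the current weight times $q$. Thus only the linear coefficients of $C_l$ and $P_l$ are data that need to be stored. The following lemma is the only place where the symmetry of $B_l$ enters the error bound.

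**LEMMA 2.1.** *Let $v^*=(R_l\xi,B_lR_l\xi)$. At all times $C_l(v^*)\ge\lambda\,q(\bar v-v^*)\ge0$, where $\lambda$ is the current weight.*

*Proof.* Initially the first inequality is an equality. For two pairs $V=(U,Z)$ and $V'=(U',Z')$ on the graph of $B_l$, symmetry gives $\langle U',Z\rangle=\langle U,Z'\rangle$. Hence

$$q(V')-q(V)=\|U'-Z\|^2-\|U-Z'\|^2.$$

Take $V=\alpha(\bar v-v^*)$ and $V'=(y,B_ly)-\beta v^*$. By (2.5) the right side is $C_l'(v^*)-C_l(v^*)$.

By (2.6), $\lambda'(\bar v'-v^*)=\theta(\bar v-v^*)+\beta V'$. As $q$ is positive semidefinite on the graph and $\lambda'=\theta+\beta^2$, the Cauchy–Schwarz inequality yields

$$\lambda'q(\bar v'-v^*)\le\theta q(\bar v-v^*)+q(V')=\lambda q(\bar v-v^*)+C_l'(v^*)-C_l(v^*).$$

The claim follows by induction. ∎

**THEOREM 2.1.** *For every schedule and every plan, the algorithm is well defined and of Krylov type. For all $d$, $b$, and $B_1,\dots,B_k$ as in (1.2),*

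$$\omega_t\|x^{(t)}-\xi\|_M^2\le\|\xi\|_M^2,\qquad 0\le t\le N.$$

*Proof.* We first show that $C_l\le P_l$ throughout. This holds when a job starts, because $\Phi_J\ge\varphi\ge\lambda q$. Suppose it holds before a local iteration. A quadratic function which is bounded above attains its maximum, so $(\hat u,\hat z)$ exists. The function

$$C_l(v)-P_l(v)+\|\beta(u-\hat u)-\alpha(z-\hat z)\|^2$$

is stationary and nonpositive at $(\hat u,\hat z)$, and its quadratic part is $\varphi-\Phi_J\le0$. It is therefore nonpositive everywhere, and (2.5) gives $C_l'\le P_l$.

Next, $\Psi\le0$ initially by (2.3). Suppose that $\Psi\le0$ on $\mathcal A$ before event $t$. Step (i) does not increase $\Psi$, so the maximizer in step (ii) exists. Step (iii) changes neither the value nor the gradient of $\Psi$ at this point. Afterwards the quadratic part of $\Psi$ on $\mathcal N$ is at most $-\omega_t\|x\|_M^2$, by (2.4). Hence

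$$\Psi(x,z)\le-\omega_t\|x-x^{(t)}\|_M^2\le 0\qquad\text{on }\mathcal A. \tag{2.7}$$

The point $x=\xi$, $z_l=B_lR_l\xi$ lies in $\mathcal A$. There $P_l\ge C_l\ge0$ by Lemma 2.1, so $\Psi\ge-\|\xi\|_M^2$. With (2.7) this proves the bound.

Finally, by induction, each maximization problem is invariant under reflection of the rows in the subspace of $R^d$ known at that moment. Its unique maximizer of least norm therefore has its rows in that subspace. Thus the method is of Krylov type. ∎

We turn to the lower bound. Fix $N$ and discard the jobs not delivered by event $N$, regarding their processors as waiting. Add a stage $-1$ in which all processors wait. For a subspace $G\subset R^d$, let $v[G]$ be obtained by projecting the rows of $v$ onto $G$.

**DEFINITION 2.3.** A *witness* consists of an orthogonal decomposition $R^d=H_{-1}\oplus\dots\oplus H_N$ and matrices $x,z_1,\dots,z_k$ such that $b=Dx-\sum_lR_l^Tz_l$ has its rows in $H_{-1}$, together with the following data.

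For each job, the sum of the $H_t$ over its stages is split orthogonally into *cells* of dimension at least two, one for each local iteration. Fix $l$ and put $v=(u,z)=(R_lx,z_l)$. Let $G_1,\dots,G_m$ be the cells of this processor, in order. For $0\le i\le m$, let $W_i$ be the sum of the $H_t$ over the stages in which it waits after exactly $i$ local iterations. There must be numbers $s_i,s_i'$, with $s_0'=s_{m+1}=0$, such that

$$s_i+s_i'\le q(v[G_i]),\qquad \langle u[G_i],z[G_i]\rangle^2\le\big(\|u[G_i]\|^2-s_i\big)\big(\|u[G_i]\|^2-s_i'\big) \tag{2.8}$$

for $1\le i\le m$, and

$$s_i'+q(v[W_i])+s_{i+1}\ge0,\qquad 0\le i\le m. \tag{2.9}$$

**LEMMA 2.2.** *Given a witness, there are symmetric $B_l$ with $\|B_l\|\le1$ for which $\xi=x$ and every method of Krylov type satisfies*

$$\|x^{(N)}-\xi\|_M\ge\|x[H_N]\|_M .$$

*Suppose in addition that all $n_l=1$, that the witness has one cell per job, and that the first inequality in (2.8) is always an equality. Then the same conclusion holds however many local iterations the jobs contain.*

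*Proof.* Fix $l$. Let $E_i$ be the space of $n_l\times d$ matrices with rows in $G_i$, and write $u_i=u[G_i]$ and $z_i=z[G_i]$. Put $\nu_i^2=q(v[G_i])-s_i-s_i'$. If $\nu_i\ne0$, adjoin to $E_i$ a new orthogonal unit vector $e$ and set $\tilde z_i=z_i+\nu_ie$. Otherwise set $\tilde z_i=z_i$.

On a plane in $E_i$ containing $u_i$ and $\tilde z_i$, the form $f\mapsto\langle f,u_i\rangle^2-\langle f,\tilde z_i\rangle^2$ has trace $s_i+s_i'$. By (2.8) its determinant is

$$\langle u_i,z_i\rangle^2-\|u_i\|^2\big(\|u_i\|^2-s_i-s_i'\big)\le s_is_i'.$$

So $s_i$ lies between its eigenvalues, and the form takes the value $s_i$ at some unit vector. Let $E_i^-$ be spanned by this vector, and let $E_i^+$ be its orthogonal complement in $E_i$. The components of $(u_i,\tilde z_i)$ in $E_i^-$ and $E_i^+$ have $q$-values $s_i$ and $s_i'$, respectively.

The enlarged space is the orthogonal sum of the spaces

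$$L_i=E_i^+\oplus\{\text{matrices with rows in }W_i\}\oplus E_{i+1}^-,\qquad0\le i\le m,$$

where $E_0^+=E_{m+1}^-=0$. Let $\tilde z$ be $z$ with each $z_i$ replaced by $\tilde z_i$. By (2.9), the component of $\tilde z$ in $L_i$ is no longer than that of $u$. A multiple of a reflection of $L_i$, of norm at most one, therefore maps the latter to the former. Let $B_l$ be the compression of the direct sum of these maps to the original space. It is a symmetric contraction with $B_lu=z$. Thus $Ax=b$.

Put $F_i=W_0\oplus G_1\oplus W_1\oplus\dots\oplus G_{i-1}\oplus W_{i-1}$. A matrix with rows in $F_i$ lies in $L_0\oplus\dots\oplus L_{i-1}$. Hence

$$B_l\text{ maps matrices with rows in }F_i\text{ to matrices with rows in }F_i\oplus G_i. \tag{2.10}$$

If $G_i$ is the first cell of a job starting at event $t$, then $F_i=H_{-1}\oplus\dots\oplus H_{t-1}$. Induction over the events and local iterations now gives $\mathcal H_t\subset H_{-1}\oplus\dots\oplus H_{t-1}$. So $x^{(N)}[H_N]=0$, which proves the bound.

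Under the additional hypotheses nothing was adjoined, and the $L_i$ are subspaces of $R^d$. The sum $L_0\oplus\dots\oplus L_{i-1}$ is then invariant under $B_l$ and lies between $F_i$ and $F_i\oplus G_i$. No number of products within the job can leave it. ∎

We are now ready for the main theorem.

**THEOREM 2.2.** *For any schedule and any $N$, let $\omega^*$ be the supremum of $\omega_N$ over all plans. Then $\omega^*$ is the value of a semidefinite program, and*

$$\varepsilon_N=(\omega^*)^{-1/2}.$$

*If every job has one local iteration, the same is true when $\varepsilon_N$ is defined using all deterministic methods, that is, methods whose arguments and output are arbitrary functions of $b$ and the products delivered so far.*

*Proof.* Theorem 2.1 gives $\varepsilon_N\le(\omega^*)^{-1/2}$. For the converse we may assume that $\omega^*<\infty$. Jobs not delivered by event $N$ can be discarded: they satisfy $\Phi_J\ge\lambda q$ for their initial weight $\lambda$, and equality is obtained with $\alpha=\beta=0$.

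In each local iteration replace $(\alpha^2,\alpha\beta,\beta^2)$ by the entries $(T_{11},T_{12},T_{22})$ of a positive semidefinite matrix $T$. Thus

$$\varphi=\theta q+(T_{11}+T_{22})\|u\|^2-2T_{12}\langle u,z\rangle,\qquad \lambda=\theta+T_{11},\quad\lambda'=\theta+T_{22}.$$

Put $\omega_t=0$ for $t<N$. Regard (2.3) as (2.4) for $t=-1$, with $\mathcal N$ replaced by the whole space. Maximizing $\omega_N$ is now a semidefinite program.

Its value is $\omega^*$. Indeed, let $\tau$ be the smaller eigenvalue of $T$. Replacing $(\theta,T)$ by $(\theta+\tau,T-\tau I)$ makes the rank of $T$ at most one, preserves the weights, and lowers $\varphi$ by $\tau(\|u\|^2+\|z\|^2)$.

The program is strictly feasible. For small $\epsilon>0$, take all weights equal to $\epsilon$, and

$$T=\epsilon^3I,\qquad\theta=\epsilon-\epsilon^3,\qquad\Phi_J=\epsilon q+\epsilon^2(\|u\|^2+\|z\|^2),\qquad\omega_N=0 .$$

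A strictly feasible semidefinite program with finite value has an optimal dual solution of the same value (Ben-Tal and Nemirovski, 2001). Identify forms with their matrices, and let $i$ run over all local iterations of all processors, with the index $l$ suppressed. We obtain matrices $X_t,Y_i\succeq0$, with the range of $X_t$ in $\mathcal N$ for $t\ge0$, and numbers $s_i,s_i'$, for which the Lagrangian

$$\begin{aligned}
\omega_N&+\sum_{t=-1}^N\Big\langle X_t,\ (1-\omega_t)\|x\|_M^2-\sum_l\Phi_{l,t}\Big\rangle+\sum_i\langle Y_i,\Phi_{J(i)}-\varphi_i\rangle\\
&+\sum_i\big[s_i(\theta_i+T_{i,11}-\lambda_{i-1})+s_i'(\theta_i+T_{i,22}-\lambda_i)\big]
\end{aligned}$$

has supremum $\omega^*$ over $\theta_i,\lambda_i\ge0$, $T_i\succeq0$, and unrestricted $\omega_N,\Phi_J$.

Factor each $X_t$ as a matrix times its transpose, padding the factor with sufficiently many zero columns. Place these factors side by side to form $(x,z_1,\dots,z_k)$, and let $H_t$ correspond to the columns of the $t$th factor. Then $b=Dx-\sum_l R_l^Tz_l$ has its rows in $H_{-1}$.

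Let $J$ be a job of processor $l$, and let $V$ consist of the columns of $\binom{R_lx}{z_l}$ belonging to its stages. The coefficient of $\Phi_J$ must vanish, so $VV^T=\sum_{i\in J}Y_i$. Thus $V$ differs by an orthogonal right factor from the matrix formed by the blocks $Y_i^{1/2}$, $i\in J$, followed by zeros. This yields cells $G_i$ for which $v[G_i]$ has Gram matrix $Y_i$.

The remaining variables give the following.

- Boundedness in $\theta_i$ gives the first inequality in (2.8).
- Boundedness in $T_i$ gives
$$\begin{pmatrix}\|u[G_i]\|^2-s_i&-\langle u[G_i],z[G_i]\rangle\\-\langle u[G_i],z[G_i]\rangle&\|u[G_i]\|^2-s_i'\end{pmatrix}\succeq0,$$
and hence the second.
- Boundedness in $\lambda_i$ gives (2.9).
- The coefficient of $\omega_N$ gives $\|x[H_N]\|_M=1$, and the constant term gives $\|x\|_M^2=\omega^*$.

We have obtained a witness, and Lemma 2.2 shows that $\varepsilon_N\ge(\omega^*)^{-1/2}$.

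For the last assertion we use the rotation argument of Nemirovsky (1992). Given a deterministic method, we embed $R^d$ isometrically in $R^{d'}$, with $d'$ large, and extend the $B_l$ by zero. First embed $H_{-1}$. Once the arguments of the jobs starting at event $t<N$ are known, embed $H_t$ orthogonally to the previous images and to the rows of all arguments chosen so far. Embed $H_N$ in the same way, and also orthogonally to the rows of the output.

An argument chosen at event $t$ then has no component in $H_t,\dots,H_N$. By (2.10), its product depends only on the embedding of the stages before its delivery. So the construction is consistent, and the output has no component in $H_N$. ∎

We remark the following:

(i) Suppose that $M$ is diagonal, the $R_l$ are scaled restrictions, and the $\Phi_J$ are combinations of $\|u\|^2$, $\langle u,z\rangle$, and $\|z\|^2$. Then every maximization in the algorithm splits into small independent problems, one for each unknown.

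(ii) The optimal plan depends on the schedule. However, (2.4) involves only jobs which have already started, so valid plans can also be built during the computation. An example closes Section 3.

## 3. SOME ILLUSTRATIONS: LOCAL ITERATIONS AND THE NUMBER OF PROCESSORS

We begin with two observations about (2.1). If $\theta>0$, maximizing over $z$ shows that for every real $w$,

$$\varphi(u,z)\le-2w\langle u,z\rangle+\frac{\lambda\lambda'+w^2-2w\alpha\beta}{\theta}\,\|u\|^2. \tag{3.1}$$

Also, a local iteration can be *shortened*: multiply $\alpha$ and $\beta$ by a common factor in $[0,1]$, and increase $\theta$ so as to keep $\lambda'$ fixed. By (2.2) this does not increase $\varphi$, and it can produce any initial weight between $\lambda$ and $\lambda'$. Surplus local iterations can always be given $\alpha=\beta=0$.

In the next two theorems $n=n_l=1$, $M=1$, and $R_l=r_l>0$. Thus we consider all systems, of any order, with

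$$A=I+A_1+\dots+A_k,\qquad0\preceq A_l\preceq2r_l^2I .$$

Put

$$\kappa=1+2\sum_lr_l^2,\qquad p_l=\frac{r_l^2}{\sum_ir_i^2},\qquad c=\cosh g_0=\frac{\kappa+1}{\kappa-1}.$$

Here $e^{-g_0}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the Chebyshev factor. With $z_l=r_l\eta_l$, the space $\mathcal N$ is given by $\sum_lp_l\eta_l=cx$.

Our plans will contain a free scale factor $w_0$, taken small enough for (2.3). Our witnesses will be described for all stages $t\ge0$. They will have geometrically decaying columns in $\mathcal N$ and will satisfy (2.8) for every job and (2.9) between consecutive jobs. Zero columns are added as needed.

To obtain a witness for event $N$, merge all stages $t\ge N$, replacing their columns by finitely many with the same Gram matrix. Summing the first inequality of (2.8) and (2.9) over the discarded jobs gives the last inequality in (2.9). For the first inequality in (2.9), give $H_{-1}$ a column with $z=0$ and with $x$ a large constant independent of $N$. Lemma 2.2 then bounds $\varepsilon_N$ below by a fixed positive multiple of $\|x[H_N]\|$.

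We first consider the schedule of Model A.

**THEOREM 3.1.** *Let $k\ge2$, and let every processor start a job at each event and deliver it at the next. Put $p=\max\{\tfrac12,p_1,\dots,p_k\}$, and define $g_\infty$ by*

$$\sinh g_\infty=\frac{\sinh g_0}{2\sqrt{p(1-p)}}.$$

(a) *Whatever the numbers of local iterations, $\varepsilon_N\ge\gamma e^{-g_\infty N}$ for some $\gamma>0$, and $\varepsilon_N=O(e^{-gN})$ for every $g<g_0$.*

(b) *If $p_1>\frac12$, then for every $g<g_\infty$ there is a $\mu$ such that $\varepsilon_N=O(e^{-gN})$ whenever processor 1 performs at least $\mu$ local iterations in each job.*

*In particular, local iterations can improve the optimal rate if and only if some $p_l>\frac12$.*

*Proof.* Put $h=2p-1$, $S=\sinh g_\infty$, and $C=\cosh g_\infty$, so that $c^2-1=(1-h^2)S^2$. If $h>0$, number the processors so that $p_1=p$.

We choose $\nu_l\in R^2$ with $\sum_lp_l\nu_l=0$ and with lengths $f_l$ satisfying $(f_l-S)^2=h^2S^2$. If $h=0$, take all lengths equal to $S$; this is possible because the $p_l$ are the sides of a possibly degenerate polygon. If $h>0$, take $f_1=(1-h)S$, and let the other vectors point in the opposite direction and have length $(1+h)S$.

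In stage $t$ use the rows $x=e^{-g_\infty t}(1,0,0)$ and $\eta_l=e^{-g_\infty t}(c,\nu_l)$. Apart from the factor $r_l^2e^{-2g_\infty t}$, take $s=-f_le^{g_\infty}$ and $s'=f_le^{-g_\infty}$. Since $c^2-1+f_l^2=2f_lS$, we have

$$s+s'=1-c^2-f_l^2,\qquad(1-s)(1-s')=c^2 .$$

So (2.8) holds with equality, as does (2.9) between consecutive jobs. The second part of Lemma 2.2 gives the lower bound.

For $0<g<g_0$, use $\theta=0$, $\alpha=\sqrt w\,e^{-g/2}$, and $\beta=\sqrt w\,e^{g/2}$, where $w=w_0e^{2gt}$. On $\mathcal N$,

$$\sum_lp_l\varphi(x,\eta_l)=-2w(c-\cosh g)x^2 .$$

Thus $\omega_t$ can be taken proportional to $e^{2gt}$, which proves (a).

To prove (b), let $0<g<g_\infty$. For $\tau=\pm h$, put $\theta=-\tau/(C(1-\tau))$ and choose $\alpha,\beta>0$ so that $\lambda=e^{-g_\infty}$ and $\lambda'=e^{g_\infty}$. This is possible because $\theta<1/(2C)<e^{-g_\infty}$. From $c^2=C^2(1-h^2)+h^2$ we get $\alpha\beta=c/(C(1-\tau))$, and (2.1) becomes

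$$\varphi^{\tau}(x,\eta)=\frac{(\tau\eta-cx)^2-C^2(1-\tau)^2x^2}{\tau C(1-\tau)}.$$

Let $\bar\eta$ be the mean of $\eta_2,\dots,\eta_k$ with weights proportional to $p_l$. On $\mathcal N$ we have $(1+h)(h\eta_1-cx)=-(1-h)(h\bar\eta+cx)$. As $\varphi^{-h}$ is concave in $\eta$,

$$p_1\varphi^h(x,\eta_1)+\sum_{l\ge2}p_l\varphi^{-h}(x,\eta_l)\le p\varphi^h(x,\eta_1)+(1-p)\varphi^{-h}(x,\bar\eta)=0. \tag{3.2}$$

For $\tau=-h$ we have $\theta>0$. The processors $l\ge2$ can therefore use $\Phi_J=\varphi^{-h}$ and one shortened iteration, taking $e^{g_\infty-2g}$ to $e^{g_\infty}$.

For $\tau=h$ we have $\theta<0$, which a single iteration does not permit. But by (2.2), $\varphi^h-\lambda q$ is positive definite for $e^{-g_\infty}<\lambda<e^{g_\infty}$. So there is an $\epsilon>0$ with $\varphi^h-\lambda q\ge2\epsilon x^2$ for all $\lambda\in[e^{-g},e^g]$. Processor 1 can then pass from $e^{-g}$ to $e^g$ in finitely many iterations with $\alpha=0$ and $\beta^2\le\epsilon$, all majorized by $\Phi_J=\varphi^h-\epsilon x^2$.

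Multiply all weights and forms in stage $t$ by $w_0e^{2gt}$. By (3.2), we may again take $\omega_t$ proportional to $e^{2gt}$. ∎

We next let $j$ machines work cyclically through the $k$ substructures, so that $j$ of our $k$ processors are busy at a time. The case $j=1$ is sequential iteration in cyclic order, and $j=k$ is Model B in round robin order. Write

$$\sigma_i(g)=\frac{\sinh(ig/k)}{\sinh(g/k)},$$

and define $\delta=\delta(g)\ge0$ by $j\cosh\delta=\sigma_j(g)$.

**THEOREM 3.2.** *Let all $r_l$ be equal and let $1\le j\le k$. Suppose that at each event $t$ a job of processor $t \bmod k$ starts, and that it is delivered at event $t+j$. If $j=1$, suppose that every job has one local iteration; if $j\ge2$, allow any numbers. Then the optimal factor per cycle is*

$$\lim_{N\to\infty}\varepsilon_N^{k/N}=e^{-g},$$

*where $g$ is the unique positive root of*

$$j\cosh(g+\delta)+\sigma_{k-j}(g)=k\cosh g_0. \tag{3.3}$$

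*Proof.* Denote the left side of (3.3) by $G(g)$. It increases strictly from $k$ to $\infty$, so the root is unique. For any $g>0$, put $g'=g+\delta$ and $\pi_i=e^{g(j-1-2i)/k}$, $0\le i<k$. Then

$$\sum_{i<j}\pi_i^{\pm1}=j\cosh\delta,\qquad\sum_{i\ge j}(e^g\pi_i)^{\pm1}=\sigma_{k-j}. \tag{3.4}$$

Say that processor $l$ has *age* $i$ in stage $t$ if $i\equiv t-l \pmod k$. After its first start, it is busy precisely at the ages $i<j$.

Suppose first that $G(g)<kc$, and put $w_t=w_0e^{2gt/k}$. Give the job starting at event $t$ the parameters

$$(\theta,\alpha^2,\beta^2)=\frac{w_t\pi_0}{\sinh g'}\big(\sinh\delta,\ e^{-g'}\sinh g,\ e^{g'}\sinh g\big),\qquad\alpha,\beta>0,$$

and take $\Phi_J=\varphi$. These parameters take $w_t\pi_0e^{-g}$ to $w_t\pi_0e^{g}$, so consecutive weights match.

Apply (3.1) in stage $t$ with $w=w_t$. For $j\ge2$, the coefficient of $w_t\|u\|^2$ at age $i<j$ is

$$\frac{(\pi_i+\pi_i^{-1})\sinh g'-2\sinh g}{\sinh\delta},$$

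and these coefficients sum to $2j\cosh g'$. For $j=1$ we have directly $\varphi=2w_t(\cosh g\,\|u\|^2-\langle u,z\rangle)$. At age $i\ge j$ the form is $w_te^g\pi_iq$, and the coefficient is $e^g\pi_i+(e^g\pi_i)^{-1}$. A processor which has not yet started obeys the same bounds, since $\lambda'q\le\varphi$. By (3.4),

$$\sum_l\Phi_{l,t}\le-2w_tr_1^2\big(kc-G(g)\big)x^2\qquad\text{on }\mathcal N .$$

Theorem 2.1 gives $\varepsilon_N=O(e^{-gN/k})$.

Now let $G(g)=kc$. In stage $t$ take $x=e^{-gt/k}$, and take $\eta_l=\zeta_ix$ for the processor of age $i$, where

$$\zeta_i=\frac{\pi_i^{-1}\sinh g'-\sinh g}{\sinh\delta}\quad(i<j),\qquad\zeta_i=(e^g\pi_i)^{-1}\quad(i\ge j).$$

For $j=1$ take $\zeta_0=\cosh g$ instead. By (3.4), $\sum_i\zeta_i=G(g)=kc$, so these columns lie in $\mathcal N$. Also by (3.4), $q$ sums to zero over each waiting period between jobs.

Let $U,Q,V$ be the values of $\|u\|^2,\langle u,z\rangle,\|z\|^2$ over the job starting at event $t$, divided by $jr_1^2e^{-2gt/k}/\pi_0$. In the same units put $s=-e^g\sinh g'$ and $s'=e^{-g}\sinh g'$. Then (2.9) holds with equality between jobs. For $j\ge2$, (3.4) gives

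$$U=\cosh\delta,\qquad Q=\cosh g,\qquad UV=Q^2+\sinh^2g'.$$

The addition formula for $\cosh(g'-g)$ gives

$$U(U+2\sinh g\sinh g')=\cosh^2g+\sinh^2g'=UV.$$

Hence $s+s'=U-V$ and $(U-s)(U-s')=Q^2$. So (2.8) holds with equality, and the second part of Lemma 2.2 applies.

For $j=1$ we have $U=1$, $Q=\cosh g$, and $V=Q^2$. Then $s+s'=-2\sinh^2g\le U-V$ and $(U-s)(U-s')=Q^2$, so the first part applies. In both cases $\varepsilon_N$ is at least a positive multiple of $e^{-gN/k}$. ∎

For $j=k$, (3.3) reads simply $g+\delta=g_0$. Expanding (3.3) to second order, and letting first $\kappa\to\infty$ and then $k\to\infty$ with $j/k\to y$, we find

$$\frac{g}{g_0}\ \longrightarrow\ \Big[\frac13+\Big(1+\frac2{\sqrt3}\Big)y^2\Big]^{-1/2}.$$

In this limit the best sequential method has $\sqrt3$ times the Chebyshev rate per cycle. The best fully parallel method has $1/(1+1/\sqrt3)\approx0.634$ times that rate. Their ratio is $1+\sqrt3$. This is an exact counterpart, for optimal methods, of the numerical observation of Bru, Elsner, and Neumann.

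We finally give a plan, not claimed to be optimal, which needs no knowledge of the schedule. For general $M$ and $R_l$, choose $g>0$ with

$$(\cosh2g-1)\sum_lR_l^TR_l\prec M .$$

Start with equal small positive weights, and let $w$ denote the least of the processors' most recently delivered weights. A job started when this level is $w'$ uses

$$\alpha^2=\frac{w'}{1+e^{2g}},\qquad\beta=e^{2g}\alpha,\qquad\theta=\alpha\beta .$$

These parameters take $w'$ to $e^{2g}w'$; shorten them to begin at the weight of the processor. During the job, $w'\le w\le e^{2g}w'$, and (3.1) gives

$$\varphi\le2w\big(\cosh2g\,\|u\|^2-\langle u,z\rangle\big).$$

A waiting processor has its weight in $[w,e^{2g}w]$, so by (2.2) its form obeys the same bound. Since $\sum_l\langle R_lx,z_l\rangle=\langle x,Dx\rangle$ on $\mathcal N$, (2.4) holds with $\omega_t$ proportional to $w$. In any interval in which every processor starts and delivers a job, $w$ grows by at least the factor $e^{2g}$. The algorithm therefore converges on every schedule in which all processors deliver infinitely often, and its error bound falls by $e^{-g}$ in each such interval.
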